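# A proof that guided cost learning with a solver converges to the solution of Wasserstein inverse reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We run guided cost learning on a multi-objective optimization problem, with the solver as its sampler and with unweighted samples. We prove that it solves the inverse problem of Wasserstein inverse reinforcement learning exactly. The loss of the last iterate tends to its minimum at every fixed temperature, with a constant learning rate and any fixed number of gradient steps per round.

When each round is solved exactly, the total excess loss after $K$ rounds is at most $(m/(2\beta)+o(1))\log K$, where $m$ is the dimension of the weight set and $\beta$ is the inverse temperature. This constant is sharp, but the initial phase can be exponentially long.

## 1 Introduction

Many planning tasks, such as making a staff roster, are automated by maximizing a weighted sum of several objectives. Good solvers exist, but the weights are hard to choose by hand. Inverse reinforcement learning (IRL) [NR00] learns them from the decisions of an expert.

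Kitaoka and Eto [KE23] compare three methods for this purpose. Maximum entropy IRL (MEIRL) [ZMBD08] needs a partition function over all feasible decisions. Guided cost learning (GCL) [FLA16] estimates this function from a growing buffer of samples. Wasserstein IRL (WIRL) needs only the solver, and minimizes a nonsmooth convex function $F$.

They prove that the best iterate of WIRL converges when the learning rate is nonsummable and tends to zero. For GCL they observe that gradient descent converges on a fixed sample, which leaves out the resampling loop. They also point out that the sampling distribution which GCL needs is hard to obtain in multi-objective optimization.

This suggests a question. **What does GCL learn if its buffer is simply filled with the outputs of the solver?** Without importance weights, GCL is known to be inconsistent for the MEIRL likelihood [FLA16]. One might expect some limit that depends on the temperature, or no limit at all.

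In this paper we show that it learns a solution of WIRL. The temperature affects the speed but causes no bias. Unlike in WIRL itself, the loss of the last iterate converges without any decay of the learning rate. The feasible sets are arbitrary compact sets, and the expert need not be optimal.

In §2 we recall WIRL, and in §3 we define the algorithm. In §4 we prove convergence and an explicit rate (Theorem 4.7). In §5 we prove the sharp asymptotic bound (Theorem 5.1). In §6 we give lower bounds, and an example in which importance weights destroy the convergence. In §7 we compare with earlier work.

## 2 Wasserstein inverse reinforcement learning

We use the setting of [KE23] in $\mathbb R^d$. Each state $s$ has a nonempty compact feasible set $X(s)$, and $h$ is a continuous map into $\mathbb R^d$. The solver returns

$$a(\phi,s)\in\operatorname*{arg\,max}_{y\in h(X(s))}\phi^\top y,$$

with ties broken arbitrarily. The weight $\phi$ lies in a compact convex set $\Phi$ of diameter $D$. We put $V=\operatorname{span}(\Phi-\Phi)$ and $m=\dim V\ge1$. This covers the linear and the quadratic example of [KE23, §5].

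The data are pairs $(s^{(n)},a^{(n)})$, $n=1,\dots,N$, with arbitrary $a^{(n)}\in\mathbb R^d$. We write $\mathbb E_n$ for $\frac1N\sum_{n=1}^N$. WIRL starts from the game

$$\sup_{\phi\in\Phi}\ \min_{\theta\in\Phi}\ \theta^\top\mathbb E_n\big[a(\phi,s^{(n)})-a^{(n)}\big].\tag{2.1}$$

Exchanging the two players leads to the minimization over $\Phi$ of the convex function

$$F(\phi)=\mathbb E_n\big[\phi^\top a(\phi,s^{(n)})-\phi^\top a^{(n)}\big]$$

[KE23, Proposition 4.6]. The WIRL algorithm is the projected subgradient method for $F$. Let $F^*$ be the minimum and $\Phi^*$ the set of minimizers.

We fix $R,G>0$ such that $|\phi^\top(y-y')|\le R$ and $\|y-y'\|\le G$ for all $\phi\in\Phi$, all $n$, and all $y,y'\in h(X(s^{(n)}))\cup\{a^{(n)}\}$.

## 3 GCL for multi-objective optimization

Fix $\beta>0$. For buffers $y_1^{(n)},\dots,y_k^{(n)}$, the sampled negative log-likelihood, divided by $\beta$, is

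$$L_k(\phi)=\mathbb E_n\Big[\frac1\beta\log\Big(\frac1k\sum_{j=1}^k e^{\beta\phi^\top y_j^{(n)}}\Big)-\phi^\top a^{(n)}\Big].$$

Fix $M\in\{1,2,\dots\}\cup\{\infty\}$ and a constant learning rate $0<\alpha\le4/(\beta G^2)$.

> **Algorithm 1** (GCL with a solver). Choose $\phi_1\in\Phi$. For $k=1,2,\dots$:
>
> 1. For each $n$, append $y_k^{(n)}=a(\phi_k,s^{(n)})$ to the buffer, keeping repetitions.
> 2. Starting from $\phi_k$, apply $\phi\mapsto\operatorname{Proj}_\Phi(\phi-\alpha\nabla L_k(\phi))$ $M$ times to get $\phi_{k+1}$. If $M=\infty$, let $\phi_{k+1}$ be any minimizer of $L_k$ on $\Phi$.

**Remark 3.1.** This is the loop of [FLA16, Algorithm 1] with a linear reward, the solver as sampler, and unit importance weights. We use one partition function per state, because the learner does not choose the state. We use full gradients, with no regularizer and no demonstrations added to the buffer.

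If the solver is treated as a point mass, the importance weights of [FLA16] are proportional to inverse multiplicities. They change nothing as long as no output repeats. Example 6.1 shows what can happen otherwise.

## 4 A proof of the convergence theorem

We use the following standard inequality.

**Proposition 4.1** ([Bec17, Theorem 10.16]). *Let $0\preceq\nabla^2L\preceq\alpha^{-1}I$, let $x,z\in\Phi$, and put $x^+=\operatorname{Proj}_\Phi(x-\alpha\nabla L(x))$. Then*

$$L(x^+)\le L(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2\alpha}.$$

We now drop the superscript $(n)$ from the samples. The letter $C$ denotes constants that may depend on the data, the parameters and the run, but not on iteration indices. We set

$$\kappa=e^{\beta R},\quad L_k^*=\min_\Phi L_k,\quad \ell_k=L_k-L_{k-1},\quad P_k=\ell_k(\phi_k),\quad e_k=\nabla\ell_k(\phi_k).$$

The *slack* of sample $j$ at $\phi\in\Phi$ is $\sigma_j(\phi)=\phi^\top a(\phi,s^{(n)})-\phi^\top y_j\in[0,R]$. We have $\sigma_k(\phi_k)=0$ and

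$$L_k=F+\frac1\beta\,\mathbb E_n\log\Big(\frac1k\sum_{j\le k}e^{-\beta\sigma_j}\Big)\le F.\tag{4.1}$$

The first lemma describes how a new sample changes the value of the loss.

**Lemma 4.2.** *For $k\ge l\ge2$:*

1. $0\le F(\phi_l)-L_{l-1}(\phi_l)\le lP_l\le\kappa\big(F(\phi_l)-L_{l-1}(\phi_l)\big)$;
2. $L_k(\phi_l)-L_{l-1}(\phi_l)\le(k-l+1)P_l$.

*Proof.* For each $n$ put $W=\sum_{j<l}e^{-\beta\sigma_j(\phi_l)}$, and let

$$\gamma(t)=\frac1\beta\,\mathbb E_n\log\frac{W+t}{l-1+t}.$$

Since $W\le l-1$, the function $\gamma$ is concave on $[0,\infty)$. By (4.1), $L_{l-1+t}(\phi_l)\le F(\phi_l)+\gamma(t)$ for integers $t\ge0$, with equality for $t=0,1$. This gives (2).

Next put $x=-\beta^{-1}\log(W/(l-1))\in[0,R]$. Then

$$\mathbb E_nx=F(\phi_l)-L_{l-1}(\phi_l),\qquad P_l=\frac1\beta\,\mathbb E_n\log\Big(1+\frac{e^{\beta x}-1}{l}\Big).$$

The logarithm is at least $\beta x/l$ by concavity, and at most $(e^{\beta x}-1)/l\le\kappa\beta x/l$. This gives (1). ∎

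A new sample also perturbs the gradient, but only in directions in which it adds curvature. To express this, define the quadratic forms

$$Q_k(u)=\mathbb E_n\sum_{i<j\le k}\big(u^\top(y_i-y_j)\big)^2=k\,\mathbb E_n\min_{c\in\mathbb R}\sum_{j\le k}(u^\top y_j-c)^2.$$

**Lemma 4.3.** *At every point of $\Phi$, for every $u\in\mathbb R^d$:*

1. $\dfrac{\beta Q_k(u)}{\kappa k^2}\le u^\top\nabla^2L_k\,u\le\dfrac{\beta G^2}{4}\|u\|^2$ *for $k\ge1$, and the upper bound holds on all of $\mathbb R^d$;*
2. $(u^\top\nabla\ell_k)^2\le2\kappa^3k^{-3}\big(Q_k(u)-Q_{k-1}(u)\big)$ *for $k\ge2$;*
3. $\|\nabla\ell_k\|+\|\nabla^2\ell_k\|\le C/k$ *for $k\ge2$.*

*Proof.* Let $p_j\propto e^{\beta\phi^\top y_j}$, $j\le k$, be the Gibbs probabilities. On $\Phi$ they lie in $[1/(\kappa k),\kappa/k]$. Statement (1) follows from

$$u^\top\nabla^2L_k\,u=\beta\,\mathbb E_n\operatorname{Var}_p(u^\top y)=\beta\,\mathbb E_n\min_c\sum_jp_j(u^\top y_j-c)^2.$$

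Let $p'_j\le\kappa/(k-1)$ be the Gibbs probabilities of the first $k-1$ samples, and let $\mu=\sum_{j\le k}p_jy_j$. Then

$$\nabla\ell_k=\mathbb E_n\Big[p_k\sum_{j<k}p'_j(y_k-y_j)\Big]=\mathbb E_n\Big[\frac{p_k}{1-p_k}(y_k-\mu)\Big].\tag{4.2}$$

Jensen's inequality applied to the first expression gives (2). Finally, $p$ is a mixture of $p'$ and a point mass of weight at most $\kappa/k$. So the two means and the two covariances differ by $O(1/k)$, which is (3). ∎

We also need a fact about determinants. Let $0\le T'\le T$ be quadratic forms on $V$ with the same kernel, and take determinants on the orthogonal complement of this kernel in $V$. Then

$$T-T'\le\rho\,T,\qquad\rho=\min\{1,\log(\det T/\det T')\}.\tag{4.3}$$

Indeed, if $t_i\in(0,1]$ are the eigenvalues of $T'$ relative to $T$, then $1-t_i\le-\sum_j\log t_j$.

We measure the optimization error before and after round $k$ by

$$b_k=k\big(L_k(\phi_k)-L_k^*\big),\qquad b_k'=k\big(L_k(\phi_{k+1})-L_k^*\big),\qquad b'_0=0,$$

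and put $B_K=\sum_{k\le K}(b_k-b'_{k-1})$. Proposition 4.1 gives $0\le b'_k\le b_k$, and clearly $B_K\ge\sum_{k\le K}(b_k-b_k')$. Finally we set

$$A_K=\frac{36\,\kappa^4m}{\beta}\log(K+1),\qquad \eta=\frac{D^2}{2\alpha M},$$

so that $\eta=0$ when $M=\infty$.

**Lemma 4.4.** *For every $K\ge1$,*

$$\sum_{k\le K}\big(F(\phi_k)-F^*\big)+K(F^*-L_K^*)\ \le\ B_K\ \le\ 8A_K+4\,(\eta A_K^2K^2)^{1/3}.$$

*Both terms on the left are nonnegative.*

*Proof.* Nonnegativity follows from (4.1). For $k\ge2$, Lemma 4.2(1) gives

$$F(\phi_k)\le kL_k(\phi_k)-(k-1)L_{k-1}(\phi_k)=kL_k^*-(k-1)L_{k-1}^*+b_k-b'_{k-1}.$$

Also $F(\phi_1)=L_1^*+b_1$. Summing proves the first inequality.

For the second, let $k\ge2$, let $\psi$ minimize $L_k$ on $\Phi$, and put $u=\phi_k-\psi$. The optimality of $\psi$ and Lemma 4.3(1) give $Q_k(u)/k\le2\kappa b_k/\beta$. Moreover,

$$\frac{b_k}k\le\frac{b'_{k-1}}{k-1}+\ell_k(\phi_k)-\ell_k(\psi).$$

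Suppose that $Q_k-Q_{k-1}\le\rho_k(Q_k+Q)$ on $V$ for some quadratic form $Q\ge0$. Then Lemma 4.3(2) yields

$$b_k-b'_{k-1}\le\frac{b'_{k-1}}{k-1}+\sqrt{4\kappa^4\rho_kb_k/\beta}+\sqrt{\kappa^3\rho_kQ(u)}.\tag{4.4}$$

Take $Q=Q_K/K^4$, and apply (4.3) to $Q_{k-1}+Q\le Q_k+Q$. Since $Q_1=0$, we get $\rho_k\le1$ and

$$\sum_{k=2}^K\rho_k\le m\log(1+K^4)\le4m\log(K+1).$$

For each $n$ the numbers $u^\top y_j$ lie in an interval of length $2R$, so $Q(u)\le R^2/K^2$. Since $|L_k|\le R$ on $\Phi$, we also have $b_1\le2R$ and $b'_k/k\le\sqrt{2Rb_k/k}$.

Now sum (4.4) and use the Cauchy–Schwarz inequality, together with $R\le\kappa/\beta$ and $\sum_{k\le K}1/k\le2\log(K+1)$. With $\Sigma=\sum_{k\le K}b_k$, this gives

$$B_K\le(2+\kappa^{3/2})R+\big(2\kappa^{1/2}+4\kappa^2\sqrt m\big)\sqrt{\frac{\Sigma\log(K+1)}\beta}\le A_K+\sqrt{A_K\Sigma}.\tag{4.5}$$

It remains to bound $\Sigma$ in terms of $B_K$. For finite $M$, sum Proposition 4.1 over the steps of round $k$. The values of $L_k$ do not increase along these steps, so

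$$L_k(\phi_{k+1})\le L_k(z)+\frac{\|\phi_k-z\|^2}{2\alpha M}.$$

The choice $z=(1-t)\phi_k+t\psi$ with $t\in(0,1]$ gives $b_k\le(b_k-b'_k)/t+t\eta k$. This holds for every $k\ge1$, and trivially also for $M=\infty$. Hence $\Sigma\le B_K/t+t\eta K^2$.

We may assume $B_K\ge2A_K$. Choosing $t=\min\{1,\sqrt{B_K/(\eta K^2)}\}$ and using (4.5), we obtain

$$\tfrac14B_K^2\le A_K\Sigma\le2A_K\max\big\{B_K,\,K\sqrt{\eta B_K}\big\}.$$

Thus $B_K\le8A_K$ or $B_K\le4(\eta A_K^2K^2)^{1/3}$. ∎

In particular $B_K=o(K)$. Lemmas 4.2(1) and 4.4 then give

$$0\le\sum_{k=2}^KkP_k\le\kappa\sum_{k=2}^K\big(F(\phi_k)-L^*_{k-1}\big)\le\kappa\Big(B_K+\sum_{k<K}\frac{B_k}k\Big)=o(K).\tag{4.6}$$

We now pass from averages to the last iterate. For finite $M$ the buffer acts as momentum, and we use an energy with $P_k$ as its potential part.

**Lemma 4.5.** *If $M<\infty$, then $F(\phi_k)\to F^*$.*

*Proof.* Let $v_k$ be the length of the first gradient step of round $k$, and put

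$$E_k=P_k+\frac M{2\alpha}v_k^2\ \ge0.$$

Proposition 4.1 with $z=x$ gives $kv_k^2/(2\alpha)\le b_k-b'_k$. Together with (4.6), this shows

$$\sum_{k=2}^KkE_k=o(K).\tag{4.7}$$

We next show that $E_k$ can grow only slowly. Fix $k\ge3$. Let $x_0=\phi_{k-1},\dots,x_M=\phi_k$ be the points of round $k-1$, and let $x_{M+1}$ be the result of the first step of round $k$. Put

$$\delta_i=x_{i+1}-x_i,\qquad\zeta_i=\delta_i-\delta_{i-1},\qquad r_i=\alpha\big(\nabla L_{k-1}(x_i)-\nabla L_{k-1}(x_{i-1})\big).$$

The projection is firmly nonexpansive, so for $1\le i\le M$,

$$\|\delta_i\|^2\le\delta_i^\top\big(\delta_{i-1}-r_i-\alpha\mathbf 1_{i=M}\,e_k\big).$$

By Lemma 4.3(1), $r_i=H\delta_{i-1}$ for a symmetric matrix $0\preceq H\preceq I$. Hence $-r_i^\top\delta_i\le-\|r_i\|^2-r_i^\top\zeta_i\le\frac14\|\zeta_i\|^2$, and therefore

$$\tfrac12\big(\|\delta_i\|^2-\|\delta_{i-1}\|^2\big)+\tfrac14\|\zeta_i\|^2\le-\alpha\mathbf 1_{i=M}\,e_k^\top\delta_M.\tag{4.8}$$

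In particular $\|\delta_i\|\le\|\delta_0\|=v_{k-1}$ for $i<M$.

Lemma 4.2(2) with $l=k-1$ gives $\ell_k(\phi_{k-1})\le P_{k-1}$. Taylor's formula at $\phi_k$ and Lemma 4.3(3) then give

$$P_k\le P_{k-1}+e_k^\top\sum_{i=0}^{M-1}\delta_i+\frac Ck\,v_{k-1}^2.$$

Add $M/\alpha$ times the sum of (4.8) over $i$. Since $\sum_{i<M}\delta_i-M\delta_M=-\sum_{i=1}^Mi\zeta_i$, we get

$$E_k-E_{k-1}\le\sum_{i=1}^M\Big(-i\,e_k^\top\zeta_i-\frac M{4\alpha}\|\zeta_i\|^2\Big)+\frac CkE_{k-1}\le\alpha M^2\|e_k\|^2+\frac CkE_{k-1}.$$

As $\|e_k\|\le C/k$, the sequence $\xi_k=1+kE_k$ satisfies $\xi_k\le(1+C/k)\xi_{k-1}$.

Fix $t\in(0,\frac12)$. By (4.7), the minimum of $\xi_l$ over $(1-t)k\le l\le k$ tends to $1$. Hence $\limsup\xi_k\le e^{2Ct}$. Letting $t\to0$ gives $kE_k\to0$, so $kP_k\to0$ and $v_k\to0$.

Finally, apply Proposition 4.1 to the first step of round $k-1$, with $z\in\Phi^*$. By (4.1), this gives $L_{k-1}(\phi_k)\le F^*+Dv_{k-1}/\alpha$. Lemma 4.2(1) now yields

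$$F(\phi_k)-F^*\le kP_k+Dv_{k-1}/\alpha\to0.\qquad∎$$

**Lemma 4.6.** *If $M=\infty$, then $b_k\to0$ and $F(\phi_k)\to F^*$.*

*Proof.* Here $b'_k=0$. The kernel of $Q_k$ in $V$ is constant from some index $k_0$ on. For $k>k_0$, (4.3) and (4.4) with $Q=0$ give

$$b_k\le\frac{4\kappa^4}\beta\log\frac{\det Q_k}{\det Q_{k-1}}.$$

The forms $S_k=Q_k/k$ satisfy $0\le S_k-S_{k-1}\le G^2\|\cdot\|^2$. So for $k\ge k_0$, each ordered nonzero eigenvalue of $S_k$ on $V$ is nondecreasing in $k$, with increments at most $G^2$. Whether it converges or diverges, the ratio of its consecutive values tends to $1$. Consequently,

$$b_k\to0,\qquad\sum_{i=k-j}^kb_i\le C\log(j+2)\quad\text{whenever }k-j>k_0.\tag{4.9}$$

We have $P_i=L_i^*-L_{i-1}^*+b_i/i$. So for $2\le l\le k$, Lemma 4.2(2) gives

$$\sum_{i=l}^k(P_i-P_l)\le L_k(\phi_l)-L_{l-1}(\phi_l)-(k-l+1)P_l+\sum_{i=l}^k\frac{b_i}i\le\sum_{i=l}^k\frac{b_i}i.$$

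We now use suffix averages as in [SZ13]. Let $\bar P_j$ be the mean of $P_{k-j},\dots,P_k$. Then

$$\bar P_{j-1}-\bar P_j=\frac1{j(j+1)}\sum_{i=k-j}^k(P_i-P_{k-j}).$$

Summing over $1\le j\le\lfloor k/2\rfloor$, we obtain for large $k$

$$kP_k\le\frac4k\sum_{i=2}^kiP_i+\sum_{j=1}^{\lfloor k/2\rfloor}\frac2{j(j+1)}\sum_{i=k-j}^kb_i.$$

The first term tends to zero by (4.6). The second tends to zero by (4.9) and dominated convergence. By Lemma 4.2(1), $F(\phi_k)\le L_{k-1}^*+kP_k\le F^*+o(1)$. ∎

Lemmas 4.4, 4.5 and 4.6 prove the main theorem.

**Theorem 4.7.** *In the setting of §2, let $\beta>0$, $M\in\{1,2,\dots,\infty\}$ and $0<\alpha\le4/(\beta G^2)$. Every run of Algorithm 1 satisfies*

$$\lim_{k\to\infty}F(\phi_k)=\min_{\phi\in\Phi}F(\phi),$$

*and hence $\operatorname{dist}(\phi_k,\Phi^*)\to0$. Moreover, for every $K$,*

$$\frac1K\sum_{k=1}^K\big(F(\phi_k)-F^*\big)\le\frac{8A_K}K+4\Big(\frac{A_K^2D^2}{2\alpha MK}\Big)^{1/3},\qquad A_K=\frac{36\,e^{4\beta R}\,m\log(K+1)}\beta.$$

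Thus, in $K$ rounds of solver calls, the average error is $O((\log^2K/K)^{1/3})$ with one gradient step per round. It is $O(\log K/K)$ when $M\ge K^2$.

The buffer also solves the other side of the game (2.1). No randomized choice of feasible actions can guarantee more than $F^*$ in that game, because the critic can choose $\theta\in\Phi^*$. A uniformly random element of the buffer guarantees $F^*$ in the limit.

**Corollary 4.8.** *Let $\bar g_K=\frac1K\sum_{k\le K}\mathbb E_n[a(\phi_k,s^{(n)})-a^{(n)}]$. Then $\min_{\theta\in\Phi}\theta^\top\bar g_K\to F^*$.*

*Proof.* Let $\phi^*\in\Phi^*$. In (4.1), use $-\log x\ge1-x$ and $1-e^{-\beta\sigma_j}\ge\beta\sigma_j/\kappa$. With Lemma 4.4, this gives

$$\mathbb E_n\sum_{j\le K}\sigma_j(\phi^*)\le\kappa K\big(F^*-L_K(\phi^*)\big)\le\kappa B_K.\tag{4.10}$$

So the average slack at $\phi^*$ tends to zero, and $\phi^{*\top}\bar g_K\to F^*$. It also follows that the Gibbs probabilities at $\phi^*$ approach the uniform ones in total variation. Hence $\nabla L_K(\phi^*)-\bar g_K\to0$.

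For $\theta\in\Phi$ and $t\in(0,1]$,

$$L_K^*\le L_K\big(\phi^*+t(\theta-\phi^*)\big)\le F^*+t(\theta-\phi^*)^\top\nabla L_K(\phi^*)+Ct^2.$$

Since $L_K^*\to F^*$, we get $\liminf_K\min_\theta\theta^\top\bar g_K\ge F^*-Ct$. Let $t\to0$. ∎

## 5 A proof of the sharp asymptotic bound

For $M=\infty$ the factor $e^{4\beta R}$ disappears in the limit. What remains does not depend on the feasible sets or on the data.

**Theorem 5.1.** *If $M=\infty$, every run of Algorithm 1 satisfies*

$$\limsup_{K\to\infty}\frac1{\log K}\sum_{k=1}^K\big(F(\phi_k)-F^*\big)\le\frac m{2\beta}.$$

*For every $m$ and $\beta$ there is an instance with equality.*

*Proof.* Equality is shown in Example 6.2. By Lemma 4.4 it suffices to bound $B_K=\sum_{k\le K}b_k$, and we already know that $B_K=O(\log K)$. Fix $\varepsilon>0$. Call an index $j$ *good* if $\beta\sigma_j\le\varepsilon$ on $\Phi^*$ for every $n$, and *bad* otherwise.

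*Bad indices.* The functions $\phi\mapsto\phi^\top a(\phi,s^{(n)})$ are convex, and their average is affine on $\Phi^*$. So each of them is affine on $\Phi^*$, and each $\sigma_j$ is nonnegative and affine there.

Fix $\phi^\circ$ in the relative interior of $\Phi^*$. There is $t>0$ such that $\phi^\circ+t(\phi^\circ-\phi)\in\Phi^*$ for all $\phi\in\Phi^*$. Hence $\sigma_j\le(1+1/t)\sigma_j(\phi^\circ)$ on $\Phi^*$. By (4.10), only $O(\log K)$ indices up to $K$ are bad. Since $b_k\to0$, they contribute $o(\log K)$ to $B_K$.

*Good indices.* Let $k$ be good and sufficiently large, and let $J$ be the set of good indices below $k$. Then $|J|\ge e^{-\varepsilon}k$. The slacks are $G$-Lipschitz, and $\operatorname{dist}(\phi_k,\Phi^*)\to0$. Hence $\beta\sigma_j\le2\varepsilon$ on the segment $[\phi_k,\phi_{k+1}]$ for all good $j$. On this segment, the Gibbs probabilities of the first $k$ samples therefore satisfy

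$$p_j\ge\frac{e^{-2\varepsilon}}k\quad(j\in J\cup\{k\}),\qquad\frac{p_k}{1-p_k}\le\frac{e^{3\varepsilon}}k.\tag{5.1}$$

Define the nondecreasing sequence of forms

$$T_i(u)=\mathbb E_n\min_c\sum_{j\le i,\ j\text{ good}}(u^\top y_j-c)^2\le iG^2\|u\|^2.$$

Their kernels in $V$ are eventually constant. By (4.3), $T_k-T_{k-1}\le\tau_kT_k$ on $V$ for large $k$, where the numbers $\tau_k\ge0$ with $k\le K$ have sum at most $m\log K+O(1)$.

Put $u=\phi_{k+1}-\phi_k$, and let $q$ be the minimum of $k\,u^\top\nabla^2L_k\,u$ on the segment. By (5.1), $q\ge\beta e^{-2\varepsilon}T_k(u)$. Let $\bar y$ be the mean of the samples $y_j$ with $j\in J$. Then

$$\mathbb E_n\big(u^\top(y_k-\bar y)\big)^2=\frac{|J|+1}{|J|}\big(T_k(u)-T_{k-1}(u)\big)\le\frac{e^{4\varepsilon}\tau_kq}\beta.\tag{5.2}$$

Now evaluate $p$ and its mean $\mu$ at $\phi_k$. By (5.1), the uniform distribution $\nu$ on $J$ satisfies $\sum_j(\nu_j-p_j)^2/p_j\le e^{3\varepsilon}-1=:\varepsilon'$. The Gibbs probabilities at two points of $\Phi$ differ by a factor of at most $\kappa^2$. So the Cauchy–Schwarz inequality gives

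$$\mathbb E_n\big(u^\top(\bar y-\mu)\big)^2\le\varepsilon'\,\mathbb E_n\operatorname{Var}_p(u^\top y)\le\frac{\varepsilon'\kappa^2q}{\beta k}.\tag{5.3}$$

Insert (5.1), (5.2) and (5.3) into the second expression in (4.2). This gives

$$k\,|e_k^\top u|\le e^{5\varepsilon}\sqrt{q/\beta}\,\big(\sqrt{\tau_k}+\kappa\sqrt{\varepsilon'/k}\big).$$

Since $\phi_k$ minimizes $L_{k-1}$, we have $u^\top\nabla L_{k-1}(\phi_k)\ge0$. Taylor's formula now yields

$$b_k\le k\,|e_k^\top u|-\frac q2\le\frac{e^{10\varepsilon}}{2\beta}\big(\sqrt{\tau_k}+\kappa\sqrt{\varepsilon'/k}\big)^2.$$

Summing over the good indices with Minkowski's inequality, we obtain

$$\limsup_{K\to\infty}\frac{B_K}{\log K}\le\frac{e^{10\varepsilon}}{2\beta}\big(\sqrt m+\kappa\sqrt{\varepsilon'}\big)^2.$$

Let $\varepsilon\to0$. ∎

## 6 Examples

In all three examples $N=1$ and the expert's action is $0$. The feasible actions form a finite set $Y$. Minimizing $L_k$ is then the same as minimizing $Z=\sum_{j\le k}e^{\beta\phi^\top y_j}$.

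**Example 6.1** (comparison of the methods). Let

$$\beta=1,\qquad\Phi=\{(t,1-t):0\le t\le1\},\qquad Y=\{(4,0),(1,3),(2,0),(0,0)\}.$$

Then $F=\max\{4t,3-2t\}$. By Theorem 4.7, Algorithm 1 converges to $t=\frac12$ for every $M$ and every $\alpha\le2/9$. WIRL with the same constant learning rate moves $t$ by $-2\alpha$ or $+\alpha$ at every step, so its iterates do not converge.

Now use the inverse multiplicities of Remark 3.1 as weights, with $M=\infty$, and start from $t=0$. The next iterate is $t=1$. All later iterates equal the minimizer $t=\frac12-\frac16\log2$ of $e^{4t}+e^{3-2t}$. This point does not solve MEIRL either, because $e^{4t}+e^{3-2t}+e^{2t}+1$ has positive derivative there. So the repetitions in the buffer are essential.

**Example 6.2** (the constant $m/(2\beta)$). Let $\Phi$ be the probability simplex in $\mathbb R^d$, so that $m=d-1$. Let $Y$ consist of $0$ and the standard basis vectors. Then $F$ is the largest coordinate of $\phi$, and $F^*=1/d$. Take $M=\infty$, and let $n_i$ be the number of copies of the $i$-th basis vector in the buffer.

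If $x\in\Phi$ minimizes $Z=\sum_in_ie^{\beta x_i}$ and $x_i$ is a largest coordinate, then optimality gives $n_ie^{\beta x_i}\le n_je^{\beta x_j}$ for all $j$. Hence $n_i\le n_j$, so the solver always increases a smallest count. After $k=qd+r$ rounds, with $0\le r<d$, there are $r$ counts equal to $q+1$ and $d-r$ counts equal to $q$.

For large $q$ the minimizer is interior, and $n_ie^{\beta x_i}$ does not depend on $i$. Therefore

$$F(\phi_{k+1})-F^*=\frac r{\beta d}\log\Big(1+\frac1q\Big).$$

Summing over $r$ and $q$ gives $\sum_{k\le K}(F(\phi_k)-F^*)=\frac{d-1}{2\beta}\log K+O(1)$.

**Example 6.3** (an exponentially long initial phase). For each $r\ge1$ we construct an instance with $\beta=1$, $M=\infty$, $m=r+1$ and $R=O(r^2)$ such that

$$F(\phi_k)-F^*>\tfrac12\qquad\text{for all }k\le2^r.$$

So the factor $e^{4\beta R}$ in Theorem 4.7 cannot be replaced by a polynomial in $\beta R$, or even by $\exp(o(\sqrt{\beta R}))$.

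Let $\Phi=\{(1,t,x):t\in[0,1],\ x\in[0,1]^r\}$. We identify actions with affine functions of $(t,x)$. Put $\lambda_i=100^{\,i-r-1}$, so that $\sum_i\lambda_i<1/99$. For $v\in\{0,1\}^r\setminus\{\mathbf 1\}$, let $i=i(v)$ be the smallest index with $v_i=0$, and let $z(v)$ be the number of zeros of $v$. The set $Y$ consists of $0$ and the functions

$$g_*=t+\sum_j\lambda_jx_j,\qquad g_v=c_v\Big(1-x_i-2\sum_{j>i,\ v_j=0}x_j\Big)+\log\frac{2\lambda_i}{c_v}.$$

Here $c_v\ge1$ is the solution of $c_v+\log(2\lambda_i/c_v)=8r+z(v)$. Thus $8r\le c_v=O(r)$ and $R=O(r^2)$.

*The solver.* At $(t,x)=(0,v)$, the bracket in $g_w$ equals $1$ if every zero of $w$ is a zero of $v$, and then $g_w=8r+z(w)$. Otherwise the bracket is at most $0$, and $g_w<0$. So for $v\ne\mathbf 1$ the solver returns $g_v$, and $F(0,v)>8r$. Also $F^*\le F(0,\mathbf 1)<1/99$. We start at $(1,\mathbf 1)$, where the solver returns $g_*$ and $F>1$.

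*The update.* Order the vectors $v$ by the integers $\sum_iv_i2^{i-1}$. Suppose that the buffer consists of $g_*$ and one copy of each $g_w$ with $w<v$. We claim that $(0,v)$ is the unique minimizer of $Z$.

For each $i$ with $v_i=1$, exactly one $w<v$ has $i(w)=i$ and agrees with $v$ above $i$. Its bracket at $v$ is $0$. It contributes $-2\lambda_i$ to $\partial_iZ$, and $-4\lambda_i$ to $\partial_jZ$ for each $j>i$ with $v_j=0$.

For every other $w<v$, the highest index at which $w$ and $v$ differ exceeds $i(w)$. So its bracket is at most $-1$. These terms together contribute to each $\partial_jZ$ a nonpositive amount of size at most $2^re^{-8r}\le\lambda_1/10$.

Hence, at $(0,v)$, we have $\partial_tZ>0$ and

$$\partial_iZ\le(e^{1/99}-2)\lambda_i<0\quad\text{if }v_i=1,\qquad\partial_jZ\ge\Big(1-\frac4{99}-\frac1{10}\Big)\lambda_j>0\quad\text{if }v_j=0.$$

Since $Z$ is convex, this proves the claim. By induction, $\phi_2,\dots,\phi_{2^r}$ run through all the points $(0,v)$ with $v\ne\mathbf 1$.

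## 7 Related work

### Convergence of inverse reinforcement learning

The best iterate of WIRL converges for nonsummable diminishing learning rates [KE23, Theorem 4.12]. Kitaoka [Kit24] proves finite termination for mixed integer linear programs when the expert's actions are uniquely optimal. The argument for GCL in [KE23, §6] treats the sampled loss as a fixed function. Renard et al. [RSNK24] prove convergence of an entropy-regularized IRL algorithm, which samples from stochastic policies and solves the regularized problem.

Finn et al. [FLA16] discuss earlier proposals to drop the importance weights. They test this experimentally, and they also test removing the entropy term from the sampler. Och and Ney [ON02] estimate a partition function from merged lists of decoder outputs, which resembles the weighted variant in Example 6.1. We know of no earlier theorem that identifies the limit of Algorithm 1.

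### Online learning and cutting planes

For $M=\infty$, Algorithm 1 is a form of fictitious play. If also $N=1$, it is follow-the-leader for exponential losses. In that special case, a logarithmic bound on the total excess loss, with a constant exponential in $\beta R$, follows from Hazan, Agarwal and Kale [HAK07]. Our use of log-determinants follows their analysis. Their result does not cover several partition functions or finitely many gradient steps, and it gives neither the last iterate nor the constant in Theorem 5.1.

The suffix averages in Lemma 4.6 are due to Shamir and Zhang [SZ13]. Sums of potential and kinetic energy, as in Lemma 4.5, are standard for momentum methods.

The exponential method of multipliers [TB93] also reaches an exact solution without sending its smoothing to zero. It uses multiplicative updates of weights on a given list of constraints, whereas here the weights are the repetition counts of the solver. As $\beta\to\infty$, Algorithm 1 with $M=\infty$ formally becomes Kelley's cutting-plane method, which has an exponential lower bound [Nes04, §3.3]. Example 6.3 is an analogue at finite temperature, with all minimizers unique.

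Methods designed for the purpose can be faster. Sakaue et al. [STBO25] use exp-concave surrogates in online inverse optimization, and Cai et al. [C+26, §4] minimize Lipschitz convex functions with bounded total excess loss. Our results concern what the GCL loop computes, and do not improve the oracle complexity of minimizing $F$.

## 8 Conclusion

We proved that GCL, run on unweighted outputs of a solver, solves the WIRL problem at every temperature. Its weights approach the minimizers of $F$ with a constant learning rate, and its buffer becomes an asymptotically optimal randomized generator. For exact updates, we determined the worst-case leading constant $m/(2\beta)$ of the total excess loss.

Two quantitative questions remain open. We do not know whether the exponent $1/3$ in Theorem 4.7 is optimal for fixed $M$. We also do not know whether the long initial phase of Example 6.3 can occur when only one gradient step is taken per round.
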